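# Sharp Summability Conditions for the Convergence of Successive Projections in Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combettes and Trussell showed that, under compactness and attraction hypotheses, a sequence of successive projections (SOSP) onto $m$ sets either converges or clusters on a continuum, and that it converges if its distances to the intersection are summable. In this paper, we weaken the summability condition for proximinal sets with a nonempty complete intersection in a metric space. We attach to the sets an order of regularity $\sigma\in[0,1]$. The value $0$ imposes no restriction, and the value $1$ covers prox-regular sets with compact intersection in a Euclidean space. We then find all the exponents $p$ for which summability of the $p$th powers of the distances forces convergence. For $m\ge3$, they are given by $p\le1+2\sigma$; for $m=2$, by $p<2+2\sigma$ and $(1-\sigma)p\le1+\sigma$. An application to Hölder error bounds is given.

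**Key Words.** Successive projections, convergence, cluster points, prox-regular sets, metric spaces.

## 1. Introduction

A feasibility problem asks for a point in the intersection $S$ of given sets $S_1,\dots,S_m$. The method of successive projections (MOSP) looks for one by projecting onto the sets in turn. It is widely used with nonconvex sets, notably in signal restoration and phase retrieval. The iterates $x_n$ may then approach $S$ and yet fail to converge.

Let $\phi_S$ be the distance to $S$. The main theorem of Combettes and Trussell (Ref. 1, Theorem 4.3) rules out this behavior when

$$\sum_{n\ge0}\phi_S(x_n)^p<+\infty \tag{1}$$

holds with $p=1$. This criterion is valid in any metric space and assumes nothing about the way in which the sets meet. However, it treats smooth sets and arbitrary sets alike, and it fails already when $\phi_S(x_n)$ is of order $1/n$.

Our objective is to find how far it can be relaxed. We first replace it by a weaker criterion, which requires of the sets only that they be proximinal with a nonempty complete intersection. We then determine the exact range of exponents in (1) for each $m$ and each order of regularity $\sigma$, the exponent of Ref. 1 corresponding to $\sigma=0$. For example, consider prox-regular sets with compact intersection in Euclidean spaces. If $m\ge3$, then (1) guarantees convergence if and only if $p\le3$. If $m=2$, it does so if and only if $p<4$.

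Section 2 contains the definitions, and Section 3 reviews earlier work. The convergence theorems and the examples which show their optimality are in Section 4. Applications follow in Section 5 and conclusions in Section 6.

## 2. Regular Collections of Sets in Metric Spaces

**2.1. Projections.** Let $(X,d)$ be a metric space, and let $\phi_T(x)=\inf\{d(x,y)\mid y\in T\}$. A point of $T$ at which this infimum is attained is a projection of $x$ onto $T$. The set $T$ is proximinal if every $x$ has a projection onto it; it is then closed.

Throughout, $\Gamma=\{S_1,\dots,S_m\}$ is an ordered collection of $m\ge2$ proximinal sets whose intersection $S$ is nonempty and complete. Completeness is automatic if $X$ is complete or if $S_1$ is boundedly compact. We write $\Pi_i(x)$ for the set of projections of $x$ onto $S_i$, and $\Pi=\Pi_1\circ\cdots\circ\Pi_m$. A SOSP is any sequence such that $x_{n+1}\in\Pi(x_n)$ for all $n$. Each iteration thus consists of $m$ elementary steps. Since $S\subset S_i$,

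$$d(x,y)\le d(x,z)\quad\text{and}\quad d(y,z)\le2d(x,z),\qquad\forall y\in\Pi_i(x),\ \forall z\in S. \tag{2}$$

**2.2. Order of Regularity**

**Definition 2.1.** Let $0\le\sigma\le1$. We shall say that $\Gamma$ is $\sigma$-regular if there exist $\kappa\ge0$ and $\epsilon>0$ such that

$$d(x,y)^2+d(y,z)^2\le d(x,z)^2+2\kappa\,d(x,y)\,d(y,z)^{1+\sigma} \tag{3}$$

whenever $1\le i\le m$, $\phi_S(x)\le\epsilon$, $y\in\Pi_i(x)$, and $z\in S_i$.

In a real Hilbert space with scalar product $(\cdot\mid\cdot)$ and norm $|\cdot|$, (3) reads

$$(x-y\mid z-y)\le\kappa|x-y|\,|z-y|^{1+\sigma}. \tag{4}$$

Definition 2.1 is therefore a metric form of a familiar condition; compare the $O(1+\sigma)$-convexity of Shapiro (Ref. 2). A closed subset of $\mathbb R^N$ is prox-regular at one of its points if (4) holds with $\sigma=1$ and some $\kappa$ for $y$ and $z$ near that point (Ref. 3). Closed convex sets and closed $C^2$ submanifolds have this property.

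**Proposition 2.1.**

(i) Every collection $\Gamma$ is $0$-regular.

(ii) If $X=\mathbb R^N$, $S$ is compact, and each $S_i$ is prox-regular at each point of $S$, then $\Gamma$ is $1$-regular.

(iii) If $X$ is a Hilbert space, $\Gamma$ is $\sigma$-regular provided that, for some $\kappa$ and every $i$,

$$\phi_{S_i}(y+s(z-y))\le\kappa s|z-y|^{1+\sigma},\qquad\forall y,z\in S_i,\ \forall s\in[0,1]. \tag{5}$$

**Proof.** (i) Squaring $|d(x,y)-d(y,z)|\le d(x,z)$ gives (3) with $\kappa=1$.

(ii) By compactness, there exist $\epsilon$ and $\kappa$ such that (4) holds when $\phi_S(y)\le2\epsilon$ and $|z-y|\le\epsilon$. When $|z-y|>\epsilon$, it holds with $\kappa=1/\epsilon$. Finally, $\phi_S(y)\le2\phi_S(x)$ by (2).

(iii) Let $y\in\Pi_i(x)$, $y\ne x$. By (5),

$$|x-y|=\phi_{S_i}(x)\le|x-y-s(z-y)|+\kappa s|z-y|^{1+\sigma},$$

with equality at $s=0$. The derivative of the right side at $s=0$ is thus nonnegative, which is (4). □

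We shall verify (5) as follows. Let $g$ be a map on a convex set whose derivative is $\sigma$-Hölder with constant $H$. Then,

$$|g(b+sh)-(1-s)g(b)-sg(b+h)|=s\left|\int_0^1[Dg(b+s\tau h)-Dg(b+\tau h)]h\,d\tau\right|\le Hs|h|^{1+\sigma}. \tag{6}$$

In particular, the graph of $g$ satisfies (5).

## 3. Review of Convergence Results

For closed convex sets in a Hilbert space, every SOSP converges weakly to a point in $S$, as shown by Brègman (Ref. 4). The proof uses the fact that the distance to each point of $S$ is nonincreasing. The theory of quasi-Fejér sequences allows summable increases of these distances (Ref. 5).

For general sets, Ref. 1 defines the radius of attraction as the infimum of $\phi_S(x)$ over those $x\in S_1\setminus S$ for which $\phi_S(x')\ge\phi_S(x)$ for some $x'\in\Pi(x)$. A point $x_0$ is a point of attraction if every SOSP issued from it reaches either $S$ or a point of $S_1$ where $\phi_S$ is less than this radius. A set is approximately compact if every minimizing sequence for the distance from a point to it has a cluster point in it.

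**Theorem 3.1.** See Ref. 1, Theorem 4.3. Suppose that the sets are approximately compact, $S_1$ is boundedly compact, $S$ is bounded, and $x_0$ is a point of attraction. Then, a SOSP either converges to a point in $S$ or has a nontrivial continuum in $S$ as its set of cluster points. The first case occurs if (1) holds with $p=1$.

Bauschke and Noll (Ref. 6) showed that a continuum of cluster points can occur for two sets in the plane. Other work excludes it by hypotheses on the intersection. For two sets, local linear convergence under transversality is due to Lewis, Luke, and Malick (Ref. 7) when one set is super-regular, and to Drusvyatskiy, Ioffe, and Lewis (Ref. 8) in general. Spaces of bounded curvature are treated in Ref. 9. Noll and Rondepierre (Ref. 10) and Noll (Ref. 11) allow tangential intersections. They combine an angle condition, valid for subanalytic sets, with a Hölder regularity condition which differs from (3). Hesse and Luke (Ref. 12) and Luke, Thao, and Tam (Ref. 13) use the fact that projections onto regular sets are almost nonexpansive, together with an error bound. The latter paper covers $m$ sets.

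Theorems 4.1 and 4.2 below use no angle condition, error bound, or subanalyticity. Like Theorem 3.1, they rest instead on the decay of $\phi_S(x_n)$. We know of no earlier determination of the admissible exponents in (1).

## 4. Summability Conditions in Metric Spaces

**4.1. Expansion Modulus**

**Definition 4.1.** The expansion modulus of $\Gamma$ is the nondecreasing function

$$\omega(t)=\sup\{d(x',z)-d(x,z)\mid x\in S_1,\ x'\in\Pi(x),\ z\in S,\ d(x,z)\le t\},\qquad t\ge0.$$

By taking $x=z$ and by using (2), we see that

$$0\le\omega(t)\le(2^m-1)t. \tag{7}$$

**Theorem 4.1.** Let $\{x_n\}_{n\ge0}$ be a SOSP such that $\liminf\phi_S(x_n)=0$ and, for some $\lambda>1$,

$$\sum_{n\ge0}\omega(\lambda\phi_S(x_n))<+\infty. \tag{8}$$

Then, it converges to a point $x$ in $S$. Moreover, with $C_\lambda$ depending only on $\lambda$,

$$d(x_n,x)\le C_\lambda\Big[\phi_S(x_n)+\sum_{k\ge n}\omega(\lambda\phi_S(x_k))\Big],\qquad\forall n\ge1. \tag{9}$$

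**Proof.** We follow the SOSP with a point of $S$ which is moved only when a markedly closer one is available. Let

$$\mu=\sqrt\lambda,\qquad K=(\mu+1)/(\mu-1),\qquad e_k=\omega(\lambda\phi_S(x_k)).$$

Fix $n\ge1$, and choose $z_n\in S$ with $d(x_n,z_n)\le\mu\phi_S(x_n)$. Given $z_k$, put

$$R_k=d(x_k,z_k),\qquad R_k'=d(x_{k+1},z_k).$$

If $R_k'\le\lambda\phi_S(x_{k+1})$, let $z_{k+1}=z_k$. Otherwise, choose $z_{k+1}\in S$ with $d(x_{k+1},z_{k+1})\le\mu\phi_S(x_{k+1})$.

By construction, $R_k\le\lambda\phi_S(x_k)$, and hence $R_k'\le R_k+e_k$. When the point is moved, $R_k'>\mu R_{k+1}$, so that

$$d(z_k,z_{k+1})\le R_k'+R_{k+1}\le K(R_k'-R_{k+1}).$$

When it is not, $R_{k+1}=R_k'$. In both cases,

$$0\le d(z_k,z_{k+1})\le K(R_k-R_{k+1}+e_k). \tag{10}$$

Thus, $R_k+\sum_{j\ge k}e_j$ is nonincreasing, and $R_k$ converges. Its limit is zero because $\liminf\phi_S(x_k)=0$. Summing (10) gives

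$$\sum_{k\ge n}d(z_k,z_{k+1})\le K\Big(R_n+\sum_{k\ge n}e_k\Big).$$

Since $S$ is complete, $z_k$ converges to some $x\in S$, and so does $x_k$. The triangle inequality yields (9) with $C_\lambda=\mu(K+1)$. □

**Comment 4.1.** Under the hypotheses of Theorem 3.1, the SOSP has a cluster point in $S$, so that (8) alone excludes the continuum. By (7), condition (8) follows from the condition of Ref. 1. For convex sets in a Hilbert space, $\omega=0$ and (8) is void. In contrast with a quasi-Fejér condition, (8) concerns only points of $S$ which are almost nearest to the current iterate.

**4.2. Convergence for Regular Collections.** The next estimate is of the kind used in Refs. 12 and 13, but it keeps track of the order of the error.

**Lemma 4.1.** Let $\Gamma$ be $\sigma$-regular. There is a constant $c$ with the following property. If $y_0,\dots,y_l$, $l\le m$, are linked by elementary steps, $z\in S$, and $R=d(y_0,z)\le2^{-m}\epsilon$, then

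$$d(y_l,z)^2+\tfrac12\sum_{j<l}d(y_j,y_{j+1})^2\le R^2+cR^{2+2\sigma}. \tag{11}$$

In particular, $\omega(t)\le ct^{1+2\sigma}$ for $t\le2^{-m}\epsilon$.

**Proof.** By (2), $d(y_j,z)\le2^mR\le\epsilon$, so that (3) applies to every step. The last term of (3) is at most $\frac12d(x,y)^2+2\kappa^2d(y,z)^{2+2\sigma}$. Hence,

$$d(y_{j+1},z)^2+\tfrac12d(y_j,y_{j+1})^2\le d(y_j,z)^2+2\kappa^2(2^mR)^{2+2\sigma}.$$

Summation gives (11), whose right side is at most $(R+cR^{1+2\sigma})^2$. □

We can now state our main result.

**Theorem 4.2.** Let $\Gamma$ be a $\sigma$-regular collection of $m$ proximinal sets in a metric space, whose intersection $S$ is nonempty and complete. A SOSP which satisfies (1) with $p>0$ converges to a point in $S$ in each of the following cases:

(i) $p\le1+2\sigma$;

(ii) $m=2$, $p<2+2\sigma$, and $(1-\sigma)p\le1+\sigma$.

In case (ii), we also have $\sum_nd(x_n,x_{n+1})<+\infty$.

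**Proof.** By (1), $\phi_S(x_n)\to0$, and (1) persists when $p$ is increased. Case (i) therefore follows from Theorem 4.1 and Lemma 4.1.

The exponent $1+2\sigma$ satisfies the inequalities in (ii). In that case, we may thus assume that $p\ge1+2\sigma$. Put $a=p-2\sigma$ and $q=p/(1+\sigma)$. Then,

$$1\le a<2,\qquad1\le q<2,\qquad q(1-\sigma)\le1.$$

Let $\{y_k\}_{k\ge0}$ list the points produced by the elementary steps, with $y_{2n}=x_{n+1}$. Set

$$\phi_k=\phi_S(y_k),\qquad\delta_k=d(y_k,y_{k+1}),\qquad v_k=d(y_{k-1},y_{k+1}).$$

If some $y_k$ is in $S$, the sequence is stationary from then on. We may hence assume that all $\phi_k$ and $\delta_k$ are positive. By (2), $\sum\phi_k^p<+\infty$ and $\delta_k\le\phi_k$. Since $y_{k-1}$ and $y_{k+1}$ belong to the same set, $\delta_k\le\delta_{k-1}$. The estimates below hold for all large $k$.

We first show that $\sum\delta_k^q$ converges. Taking $l=1$ in (11) and letting $R$ tend to $\phi_k$, we get

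$$\phi_{k+1}^2-\phi_k^2\le-\tfrac12\delta_k^2+c\phi_k^{2+2\sigma}.$$

By concavity of $s\mapsto s^{a/2}$,

$$\phi_{k+1}^a-\phi_k^a\le\tfrac a2\phi_k^{a-2}(\phi_{k+1}^2-\phi_k^2)\le-\tfrac a4\delta_k^2\phi_k^{a-2}+c\phi_k^p.$$

Hence, $\sum\delta_k^2\phi_k^{a-2}<+\infty$. The inequality $s^q\le1+s^2$, with $s=\delta_k/\phi_k^{1+\sigma}$, gives $\delta_k^q\le\phi_k^p+\delta_k^2\phi_k^{a-2}$. Consequently,

$$\sum_k\delta_k^q<+\infty. \tag{12}$$

Next, we use a three-point estimate in the manner of Ref. 10. Applying (3) to $(x,y,z)=(y_k,y_{k+1},y_{k-1})$ yields

$$v_k^2\le\delta_{k-1}^2-\delta_k^2+2\kappa\delta_kv_k^{1+\sigma}.$$

If the last term exceeds $v_k^2/2$, then $v_k>0$ and $v_k^{1-\sigma}<4\kappa\delta_k$. As $v_k\le1$, it follows that

$$v_k\le v_k^{q(1-\sigma)}\le(4\kappa\delta_k)^q.$$

Otherwise,

$$v_k\le\sqrt{2(\delta_{k-1}^2-\delta_k^2)}\le\delta_{k-1}^q+\frac{\delta_{k-1}^2-\delta_k^2}{\delta_{k-1}^q}\le\delta_{k-1}^q+\int_{\delta_k^2}^{\delta_{k-1}^2}s^{-q/2}\,ds.$$

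Since $q<2$, these bounds and (12) give $\sum v_k<+\infty$. In particular, $\sum d(x_n,x_{n+1})<+\infty$. Finally, choose $z_n\in S$ with $d(x_n,z_n)\to0$. The sequence $\{z_n\}$ is Cauchy, and its limit in $S$ is the limit of the SOSP. □

**4.3. Optimality of the Exponents.** Theorem 4.2 has the following converse.

**Theorem 4.3.** Suppose that $m\ge2$, $\sigma\in[0,1]$, and $p>0$ satisfy neither (i) nor (ii) in Theorem 4.2. Then, there exist a $\sigma$-regular collection of $m$ compact sets in $\mathbb R^7$ and a SOSP which satisfies (1) and whose cluster points form a circle. If $m\ge3$ or $\sigma\ge1/2$, all the hypotheses of Theorem 3.1 can be met as well.

The proof uses three examples. The first two share a construction, which we now describe.

Let $0<\sigma\le1$. Let $(r,\theta)$ be the polar coordinates of $\xi\in\mathbb R^2$. On the annulus $1<r\le4/3$, put $\rho=1/(r-1)\ge3$. Asymptotic notation refers to $\rho\to+\infty$. A quantity is called negligible if it is $O(e^{-c\rho})$ for some $c>0$. It remains so when multiplied by a polynomial in $\rho$.

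On this annulus, take a smooth real function $F$ and a smooth map $U=(U_1,U_2)$ into the unit sphere of $\mathbb C^2$. We assume that $F\ge\rho/3$, that $|DF|$ and $|D^2F|$ are bounded by a polynomial in $\rho$, and that $|D^kU|=O(e^{kF})$ for $k=1,2$. Let $\chi$ be a smooth nonincreasing function which equals $1$ on $(-\infty,1/2]$ and whose zero set is $[1,+\infty)$. For $b=(\xi,t)$, $t\ge0$, define

$$\Lambda=e^{-F},\qquad A(b)=\Lambda^{1+\sigma}\chi(t/\Lambda),\qquad G=AU,\qquad J=\operatorname{Im}\sum_{l=1}^2\overline{U_l}\,\nabla U_l.$$

Extend $\Lambda$, $A$, and $G$ by zero for $r\le1$. Given $0<t_0\le1$, let

$$E=\{r\le4/3\}\times[0,t_0],\qquad\alpha=2\pi/m,\qquad\zeta=e^{i\alpha},$$

and

$$S_j=\{(b,\zeta^jG(b))\mid b\in E\}\subset\mathbb R^3\times\mathbb C^2=\mathbb R^7,\qquad j=1,\dots,m. \tag{13}$$

Then, $S=Z\times\{0\}$, where $Z=\{(\xi,t)\in E\mid t\ge\Lambda(\xi)\}$. If $x\in S_j$ lies over $b$, we have

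$$\phi_S(x)^2=\phi_Z(b)^2+A(b)^2. \tag{14}$$

In particular, $\phi_S(x)\le2\Lambda(\xi)$ when $\Lambda(\xi)\le t_0$. The constants below do not depend on $t_0$.

**Lemma 4.2.**

(i) The sets (13) are compact and form a $\sigma$-regular collection.

(ii) Consider an elementary step from one of these sets to the next in the cycle. Suppose that it leads from the point over $b=(\xi,t)$, where $A(b)>0$, to the point over $b'=(\xi',t')$. If $\rho(\xi)$ is large, then $A(b')>0$, $t'\ge t$, and

$$\xi'-\xi=A^2\big[\mu\nabla F+(\sin\alpha)J+O(\Lambda^\sigma|DU|)\big]. \tag{15}$$

Here, the right side is evaluated at $b'$, and the scalar $\mu$ is bounded below by a positive constant. If $t=0$, then $t'=0$ and $\mu=O(1)$.

(iii) Suppose that, for some $c>0$, all such steps with $\rho(\xi)$ large satisfy

$$(\nabla F(\xi')\mid\xi'-\xi)\ge c|\xi'-\xi|>0. \tag{16}$$

Then, for $t_0$ small enough, the radius of attraction is at least $t_0$.

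**Proof.** (i) Polynomials in $\rho$ are $O(\Lambda^{-1})$. Differentiation therefore gives $|D^kG|\le C\Lambda^{1+\sigma-k}$ on the annulus, for $k=0,1,2$. As $\Lambda$ is negligible, $G$ is $C^1$ on $E$.

Consider two points $b,b'$ of $E$ with $|DG(b')|\le|DG(b)|\ne0$. Let $\Lambda$ be evaluated at $b$, and let $\epsilon_0$ be a small constant. If $|b-b'|\ge\epsilon_0\Lambda$, then

$$|DG(b)-DG(b')|\le2C\Lambda^\sigma\le C'|b-b'|^\sigma.$$

Otherwise, $\rho$ and $F$ vary by less than $1$ on the segment from $b$ to $b'$, and

$$|DG(b)-DG(b')|\le C'\Lambda^{\sigma-1}|b-b'|\le C'|b-b'|^\sigma.$$

The assertion follows from (6) and Proposition 2.1(iii).

(ii) Each step lowers the index of the set by one modulo $m$. Hence, $b'$ minimizes

$$\tfrac12|b'-b|^2+\tfrac12|G(b')-\zeta G(b)|^2 \tag{17}$$

over $E$. Comparison with $b$ gives $|b'-b|\le2A(b)\le2\Lambda^{1+\sigma}$. Thus, $F$ varies negligibly along the step, and $|G(b')-G(b)|=O(\Lambda^\sigma A(b))$. It follows that $A(b')=A(b)(1+O(\Lambda^\sigma))>0$. Evaluating the right side at $b'$, we obtain

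$$W:=G(b')-\zeta G(b)=A[(1-\zeta)U+O(\Lambda^\sigma)].$$

The gradient of (17) at $b'$ is $b'-b+\operatorname{Re}\sum_lW_l\overline{\nabla G_l}$. Since $|U|=1$, we have $\sum_lU_l\overline{\nabla U_l}=-iJ$. The gradient therefore equals

$$b'-b+(1-\cos\alpha+O(\Lambda^\sigma))A\nabla A-A^2[(\sin\alpha)J+O(\Lambda^\sigma|DU|)]. \tag{18}$$

The first error term is a scalar, and the last bracket has no $t$-component. The $\xi$-component of (18) vanishes, because the constraint $r\le4/3$ is inactive. Moreover,

$$\nabla_\xi A=-\Big[1+\sigma+\frac{t\,|\chi'(t/\Lambda)|}{\Lambda\,\chi(t/\Lambda)}\Big]A\nabla F.$$

This proves (15).

If $t'<t$, the $t$-component of (18) is negative, since $\partial_tA\le0$. Increasing $t'$ would then reduce (17), which is impossible. If $t=0$, then $t'\le2\Lambda(\xi)^{1+\sigma}<\Lambda(\xi')/2$, so that $G(\xi',\cdot)$ is constant on $[0,t']$. Minimality forces $t'=0$, and hence $\mu=O(1)$.

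(iii) Let $x\in S_j\setminus S$ lie over $b$, with $\phi_S(x)\le t_0$. The set $\{\Lambda\le t_0\}$ shrinks to the unit disk as $t_0\to0$. Hence, $\rho(\xi)$ is large when $t_0$ is small. We also have $\phi_Z(b)\le\Lambda(\xi)$. Indeed, either $(\xi,\Lambda(\xi))\in Z$, or else $\Lambda(\xi)>t_0\ge\phi_Z(b)$.

The gradient of $F$ varies negligibly on the disk of center $\xi$ and radius $3\Lambda(\xi)$. By (16), $F$ increases strictly in the direction $\xi'-\xi$ throughout this disk. Since $t'\ge t$, it follows that $A(b')<A(b)$. It also follows that, if $(\xi^*,t^*)$ is a projection of $b$ onto $Z$, the point

$$(\xi^*+\xi'-\xi,\ \min\{t^*+t'-t,t_0\})$$

belongs to $Z$. Its distance to $b'$ is at most $\phi_Z(b)$. By (14), the step strictly reduces $\phi_S$. The same argument applies to every step of a cycle. □

For $m\ge3$, the MOSP has in general no variational description (Ref. 14). In (15), this appears as the term $(\sin\alpha)J$, which need not be a gradient. We make this term dominant by means of rapid twists of small amplitude, a device reminiscent of Nash's (Ref. 15).

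**Example 4.1.** Let $m\ge3$ and $0<\sigma\le1$. There is a collection (13) with a SOSP which starts at a point of attraction, clusters on a circle, and satisfies

$$\phi_S(x_n)=O(n^{-1/(1+2\sigma)}).$$

**Proof.** Choose a smooth real function $\beta$, supported in $(-1,1)$, with $\sum_{j\in\mathbb Z}\beta(s-j)^2=1$. Let $e_j=(1,0)$ for odd $j$ and $e_j=(0,1)$ for even $j$. Put

$$F=\rho\log2,\qquad h=\theta-\tfrac13\rho^{-3},\qquad U=\sum_{j\ge3}\beta(\rho-j)\exp(i2^jh)\,e_j.$$

The map $U$ is single-valued, and at most two consecutive terms are nonzero at any point. Hence, $|U|=1$, $|D^kU|=O(2^{k\rho})$, and

$$J=K\nabla h,\qquad\text{where }K=\sum_j\beta(\rho-j)^22^j\in[2^{\rho-1},2^{\rho+1}].$$

The vectors $\nabla\rho$ and $\nabla\theta$ are orthogonal, with norms $\rho^2$ and $1/r$. Thus,

$$|\nabla h|\le2,\qquad(\nabla\rho\mid\nabla h)=1,\qquad(\nabla\theta\mid\nabla h)=r^{-2}.$$

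By (15), $\xi'-\xi$ is a positive combination of $\nabla\rho$ and of a vector which differs negligibly from $\nabla h$. This gives (16).

Fix $t_0$ as in Lemma 4.2(iii). Start in $S_1$ with $t=0$ and $\rho$ large, so that $\phi_S(x_0)<t_0$. Then, $x_0$ is a point of attraction, $t$ remains zero, and

$$\xi'-\xi=\eta[\nabla h(\xi')+\text{negligible}],\qquad\eta=KA^2\sin\alpha.$$

The number $\eta$ lies between two positive multiples of $2^{-(1+2\sigma)\rho}$. By Taylor's formula, each step increases both $\rho$ and $\theta$ by $\eta(1+o(1))$. Hence, $2^{(1+2\sigma)\rho}$ increases by at least a fixed positive amount per step. Since $\phi_S\le2^{1-\rho}$, the stated bound follows.

Finally, $r\to1$, $A\to0$, and $\theta\to+\infty$ with increments tending to zero. The cluster points therefore form the circle $\{r=1\}\times\{0\}$. □

The next example adapts the classical "Mexican hat" construction of a spiraling gradient trajectory; see Ref. 16.

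**Example 4.2.** Let $m=2$ and $0<\sigma\le1$. There is a collection (13) with a SOSP which starts at a point of attraction, clusters on a circle, and satisfies (1) with $p=2+2\sigma$.

**Proof.** Take $U$ constant, and put

$$\psi=\rho-\theta,\qquad f=\rho+2\cos\psi,\qquad F=f^3.$$

Since $f\ge\rho/3\ge1$, the assumptions on $F$ hold. We have

$$\nabla f=(1-2\sin\psi)\nabla\rho+2\sin\psi\,\nabla\theta.$$

The two coefficients add up to $1$, and hence $|\nabla f|\ge1/4$. By (15),

$$\xi'-\xi=\eta\nabla f(\xi'),\qquad\eta=3\mu f^2A^2>0,$$

so that (16) holds.

Fix $t_0$ as in Lemma 4.2(iii). Start in $S_1$ with $t=0$, $\psi=0$, and $\rho$ large; this is a point of attraction. Then, $\eta$ is negligible. Using primes for values at $\xi'$, Taylor's formula gives

$$f'-f\ge\eta/32, \tag{19}$$

$$\psi'-\psi=\eta\big[(\rho')^4(1-2\sin\psi')-2(r')^{-2}\sin\psi'+o(1)\big]. \tag{20}$$

As $|f-\rho|\le2$, (19) shows that $\rho$ stays large. It also shows that $\rho\to+\infty$, since $\eta$ is bounded away from zero while $\rho$ is bounded.

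The increments of $\psi$ are negligible. The bracket in (20) is positive for $\psi'$ near $0$ and negative for $\psi'$ near $\pi/2$. Hence, $\psi$ never leaves $[0,\pi/2]$. Thus, $\theta=\rho-\psi\to+\infty$ with increments tending to zero, and the cluster points form a circle.

Finally, after each step, (14) and (19) give

$$\phi_S^{2+2\sigma}\le CA^2\le C'(f'-f)/(f')^2\le C'(1/f-1/f').$$

The right side is summable. □

As in Ref. 6, the last example assigns the points of a spiral alternately to two sets. Here, the points are lifted off the plane and enclosed in $\sigma$-regular sets.

**Example 4.3.** Let $0<\sigma<1/2$. There is a $\sigma$-regular pair of compact sets in $\mathbb R^4$ with a SOSP which clusters on a circle and satisfies

$$\phi_S(x_n)=O(n^{-(1-\sigma)/(1+\sigma)}).$$

**Proof.** The indices $j,k$ range over the integers not less than a large even number $k_0$. Put

$$Q(s)=\frac{s^{1+\sigma}}{1+\sigma},\qquad a_k=\tfrac12k^{\sigma-1},\qquad\tau_k=(a_k+a_{k+1})^{1/(1-\sigma)}\in\Big(\frac1{k+1},\frac1k\Big).$$

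Let $\xi_k\in\mathbb R^2$ have polar coordinates $(1+1/\log k,\theta_k)$. Consecutive radii differ by $o(1/k)$. We can therefore choose increasing angles with $|\xi_{k+1}-\xi_k|=\tau_k$ and $k(\theta_{k+1}-\theta_k)\to1$. Let $d_{jk}=|\xi_j-\xi_k|$. Then,

$$d_{jk}\ge\tfrac12\min\{(j-k)/k,\ (\log k)^{-2}\},\qquad j>k.$$

For $j\le2k$, this follows from $\theta_j-\theta_k=(1+o(1))\log(j/k)$ and $d_{jk}\ge2\sin((\theta_j-\theta_k)/2)$. For $j>2k$, it follows by comparing the radii.

Since $a_k-a_j\le a_k\min\{(j-k)/k,1\}$, the ratio $(a_k-a_j)/Q(d_{jk})$ is $O(k^{2\sigma-1}\log^2k)$, uniformly in $j>k$. As $\sigma<1/2$, we can take $k_0$ so large that $Q(\tau_k)\le a_k$ and

$$a_k-a_j\le\tfrac14Q(d_{jk})\quad(j>k),\qquad d_{jk}\ge\tfrac32\tau_k\quad(j\ge k+3). \tag{21}$$

Let $B$ be the closed ball of center $0$ and radius $3$ in $\mathbb R^3$. Define

$$b_k=(\xi_k,0),\qquad y_k=(b_k,(-1)^ka_k),\qquad u_k(b)=Q(|b-b_k|)-Q(\tau_k)-a_{k+1}.$$

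Let $M\ge1$ bound all the $|u_k|$ on $B$. For $i=1,2$, set

$$S_i=\{(b,w)\in B\times[-M,M]\mid(-1)^kw\le u_k(b),\ \forall k\equiv i\ (\mathrm{mod}\ 2)\}.$$

The gradients of the $u_k$ are $\sigma$-Hölder with a common constant $H$. Let $y,z\in S_i$. By (6), the point $y+s(z-y)$ violates the defining inequalities by at most $Hs|z-y|^{1+\sigma}$. Changing its last coordinate by at most this amount returns it to $S_i$. Hence, (5) holds.

We claim that $y_j\in S_i$ when $j-i$ is odd. This means that

$$a_{k+1}-a_j\le Q(d_{jk})-Q(\tau_k),\qquad j-k\text{ odd}.$$

For $j=k+1$, equality holds. For $j\ge k+3$, (21) shows that the left side is at most $Q(d_{jk})/4$ and the right side at least $Q(d_{jk})/3$. For $j<k$, the left side is negative, whereas $d_{jk}\ge\tau_j>\tau_k$. The claim follows.

Next, the point $(b_k,a_k)$ lies above the graph of $u_k$. Its squared distance to a point of this graph with $|b-b_k|=s$ is

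$$s^2+[\tau_k^{1-\sigma}+Q(\tau_k)-Q(s)]^2.$$

The derivative of this expression is

$$2s^\sigma[s^{1-\sigma}+Q(s)-\tau_k^{1-\sigma}-Q(\tau_k)],$$

so that its minimum is attained at $s=\tau_k$. Thus, $y_{k+1}$ is a projection of $y_k$ onto $\{(b,w)\mid(-1)^kw\le u_k(b)\}$. It is then a projection onto the smaller set $S_i$, $i\equiv k\pmod2$, to which it belongs. Hence, $x_n=y_{k_0+2n}$ is a SOSP. Its cluster points form a circle.

Finally, define $t_j>0$ by $Q(t_j)=4a_j$, and let $b=(\xi_j,t_j)$. If $a_k\le2a_j$, then $Q(|b-b_k|)\ge Q(t_j)\ge2a_k$. Otherwise, $k<j$, and (21) gives $Q(|b-b_k|)\ge4(a_k-a_j)\ge2a_k$. In both cases, $u_k(b)\ge0$. Therefore, $(b,0)\in S$ and

$$\phi_S(y_j)\le t_j+a_j=O(j^{-(1-\sigma)/(1+\sigma)}).\qquad\square$$

**Proof of Theorem 4.3.** Suppose first that $\sigma>0$. If $m\ge3$, then $p>1+2\sigma$, and Example 4.1 applies. If $m=2$ and $\sigma\ge1/2$, then $p\ge2+2\sigma$, and Example 4.2 applies. In these two examples, the sets are compact and $x_0$ is a point of attraction, so that the hypotheses of Theorem 3.1 hold.

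If $m=2$ and $\sigma<1/2$, then $p>(1+\sigma)/(1-\sigma)$, and Example 4.3 applies. Property (5) is preserved when $\mathbb R^4$ is embedded in $\mathbb R^7$.

If $\sigma=0$, then $p>1$. We use Example 4.1 or 4.3 with a sufficiently small positive order, together with Proposition 2.1(i). □

## 5. Applications

**5.1. Hölder Error Bounds.** Condition (1) bears on the SOSP itself. It can be guaranteed beforehand by an error bound. The following argument extends to regular nonconvex sets the one used for convex sets by Borwein, Li, and Yao (Ref. 17), with (9) taking the place of Fejér monotonicity.

**Proposition 5.1.** Let $\Gamma$ be $\sigma$-regular, and let $1/(1+\sigma)<\gamma<1$. Suppose that, for some $M>0$,

$$\phi_S(x)\le M\max_i\phi_{S_i}(x)^\gamma$$

whenever $\phi_S(x)$ is small enough. Then, every SOSP with $\phi_S(x_0)$ small enough converges to a point $x$ in $S$, and

$$d(x_n,x)=O(n^{-\nu}),\qquad\nu=\gamma/(2-2\gamma).$$

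**Proof.** A cycle visits every set, so that the sum of its step lengths is at least $\max_i\phi_{S_i}(x_n)$. Let $u_n=\phi_S(x_n)^2$. For small $u_n$, (11) and the Cauchy–Schwarz inequality give

$$u_{n+1}\le u_n-2c'u_n^{1/\gamma}+cu_n^{1+\sigma}\le u_n-c'u_n^{1/\gamma},$$

where $c'>0$. By induction, this holds for all $n$. Unless $S$ is reached, convexity shows that $u_n^{1-1/\gamma}$ increases by at least $c'(1/\gamma-1)$ at each iteration. Hence, $\phi_S(x_n)=O(n^{-\nu})$.

The assumption on $\gamma$ gives $2\sigma\nu>1$, and therefore

$$\sum_{k\ge n}\phi_S(x_k)^{1+2\sigma}=O(n^{1-\nu-2\sigma\nu})=O(n^{-\nu}).$$

We conclude by Lemma 4.1 and (9). □

**5.2. Signal Restoration.** Two nonconvex constraints mentioned in Ref. 1 are a minimum energy and a prescribed Fourier magnitude. In a Hilbert space, the set $\{|x|\ge e\}$, $e>0$, satisfies (4) with $\sigma=1$ and $\kappa=1/(2e)$. So does a circle of radius $e$ in the plane.

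The signals in $\mathbb C^N$ with a prescribed discrete Fourier magnitude form, in unitary Fourier coordinates, a product of circles and points. Summing over the coordinates gives (4) with $\sigma=1$ for this set too.

Any consistent finite collection of such sets and of closed convex sets is thus $1$-regular. By Theorem 4.2, a SOSP converges in norm as soon as $\phi_S(x_n)=O(n^{-s})$ for some $s>1/3$, or for some $s>1/4$ if there are two sets. The criterion of Theorem 3.1 requires $s>1$.

## 6. Conclusions

The summability condition of Combettes and Trussell has been replaced by a weaker one, valid for proximinal sets with a nonempty complete intersection in any metric space. For $\sigma$-regular collections, all the exponents for which (1) forces convergence have been found. They differ for two sets and for more than two as soon as $\sigma>0$.

Except for two sets with $\sigma<1/2$, the exponents were shown to remain optimal under the attraction hypothesis of Ref. 1; we have not verified that hypothesis in Example 4.3. We also leave open whether larger exponents are admissible in low dimensions, or for three or more manifolds of higher smoothness.
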